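# Halpern and Browder sequences for asymptotically nonexpansive mappings without asymptotic regularity in uniformly smooth, uniformly curved spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive mapping with a fixed point, acting on a closed convex subset of a uniformly smooth and uniformly curved Banach space, for instance a Hilbert space or $L^p$ with $1<p<\infty$. We study the sequences $x_{n+1}=\alpha_nu+(1-\alpha_n)T^nx_n$ and $z_n=t_nu+(1-t_n)T^nz_n$. We keep the usual control conditions, which also tie the parameters to the Lipschitz constants of $T^n$, but assume no asymptotic regularity. The sequence $\{x_n\}$ converges strongly to a fixed point if $T$ has no periodic point of odd period greater than one. If the space is also strictly convex, this condition is necessary for convergence with every anchor $u$, and we describe $\{x_n\}$ when it fails. The sequence $\{z_n\}$ converges strongly to a fixed point along almost all primes. Outside a set of indices of density zero, it is asymptotic to the image of $u$ under the sunny nonexpansive retraction onto $F(T^n)$.

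*2020 Mathematics Subject Classification.* 47H09, 47J26, 47H25.

*Key words and phrases.* Asymptotically nonexpansive mapping, Halpern iteration, periodic point, Weyl sum, large sieve.

---

In what follows, $E$ is a real Banach space, $D$ is a nonempty closed convex subset of $E$, and $J$ is the normalized duality mapping. We write $F(T)$ for the fixed point set of a mapping $T$. For real $t$, we put $e(t)=\exp(2\pi it)$ and denote by $|t|_{\mathbb T}$ the distance from $t$ to $\mathbb Z$.

**Definition 1.** Let $T:D\to D$.

(1) $T$ is *asymptotically nonexpansive* ([6]) if there are numbers $k_n\ge1$ with $k_n\to1$ such that $\|T^nx-T^ny\|\le k_n\|x-y\|$ for all $x,y\in D$ and $n\ge0$.

(2) A point is *periodic* if it lies in $F(T^q)$ for some $q\ge1$. The closure of the set of periodic points is denoted by $P$. We say that $T$ has *no odd periods* if $F(T^m)=F(T)$ for every odd $m$.

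**Definition 2.** ([14]) Let $\Delta(\varepsilon)$ be the supremum of the norms of $\mathcal R\otimes I_E:L^2(\Omega;E)\to L^2(\Omega';E)$. Here $\Omega,\Omega'$ range over finite probability spaces, and $\mathcal R$ over the operators on scalar functions with norm at most $1$ in $L^1$ and in $L^\infty$, and at most $\varepsilon$ in $L^2$. The space $E$ is *uniformly curved* if $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$.

Hilbert spaces are uniformly curved. By interpolation, so are $L^p$ for $1<p<\infty$ and all superreflexive Banach lattices. The property passes to subspaces and to equivalent norms; see [14]. By duality, $E^*$ has the same function $\Delta$. Thus, for $\mathcal R$ as above and $f:\Omega\to E^*$,

$$\int_{\Omega'}\|\mathcal Rf\|\le\Delta(\varepsilon)\max_\Omega\|f\|.\tag{1}$$

We shall use the following known facts.

**Proposition 3.** *Let $E$ be uniformly smooth.*

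(a) ([5], [7]) *$J$ is the derivative of $\frac12\|\cdot\|^2$ and is norm-to-norm uniformly continuous on bounded sets. The space $E$ is reflexive and has normal structure, and $E^*$ is uniformly convex. The ultrapowers of $E$ and the space $\ell^2(E)$ are uniformly smooth.*

(b) ([15]) *Let $S:D\to D$ be nonexpansive with $F(S)\ne\emptyset$, and let $u\in D$. The solution of $w_t=tu+(1-t)Sw_t$ converges strongly, as $t\to0$, to the unique point $Qu\in F(S)$ such that $\langle u-Qu,J(y-Qu)\rangle\le0$ for all $y\in F(S)$. The mapping $Q$ is the sunny nonexpansive retraction onto $F(S)$.*

(c) ([9]) *Every commuting family of nonexpansive self-mappings of a nonempty bounded closed convex subset of $E$ has a common fixed point.*

For an asymptotically nonexpansive mapping $T$ and an anchor $u\in D$, the direct analogues of the approximations of Halpern and Browder are

$$x_0\in D,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)T^nx_n,\tag{2}$$

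$$z_n=t_nu+(1-t_n)T^nz_n.\tag{3}$$

We impose the following control conditions on $\alpha_n\in[0,1]$ and $t_n\in(0,1)$:

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty;\tag{C1}$$

$$|\alpha_{n+1}-\alpha_n|+(k_n-1)\le o(\alpha_n)+\beta_n,\qquad\beta_n\ge0,\quad\sum_n\beta_n<\infty;\tag{C2}$$

$$t_n\to0,\qquad(k_n-1)/t_n\to0.\tag{C3}$$

Condition (C3) is that of Lim and Xu [10], and it makes $z_n$ well defined for large $n$. The requirement on $\alpha_{n+1}-\alpha_n$ in (C2) comes from Cho, Kang and Zhou [4]. Suitable parameters exist for every $\{k_n\}$, for example
$$\alpha_n=t_n=\min\Big\{\tfrac12,\ \tfrac1{n+1}+\sup_{j\ge n}(k_j-1)^{1/2}\Big\}.$$
If $\sum(k_n-1)<\infty$, one may take $\alpha_n=1/(n+1)$.

The closest earlier results are the following.

(I) Schu [16] obtained strong convergence of (2), with anchor $0$, for uniformly asymptotically regular mappings. He also assumed weak continuity of the duality mapping at $0$.

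(II) Lim and Xu [10] proved that (3) converges in uniformly smooth spaces provided that $\|z_n-Tz_n\|\to0$. Chidume, Li and Udomene [3] and Shahzad and Udomene [17] treated explicit and implicit sequences in a wider class of spaces. Asymptotic regularity remains among their hypotheses.

(III) Shimizu and Takahashi [18] and Shioji and Takahashi [19] avoided this hypothesis by replacing $T^n$ with Cesàro means. Chang, Cho and Zhou [2] studied a two-step Cesàro iteration in spaces with a uniformly Gâteaux differentiable norm. Their Theorem 6 assumes outright that (3) converges to a fixed point.

These results do not say what (2) and (3) do when the regularity hypothesis is not available. Some obstruction must exist, since both sequences diverge for the rotation of the plane through $2\pi/3$ when $u\ne0$.

Our aim is to settle this question in uniformly smooth, uniformly curved spaces. Theorem 11 shows that odd periods are the only obstruction to the convergence of (2). Theorem 12 shows that the convergence of (3) assumed in [2] always holds along almost all primes, and it identifies $z_n$ for almost all $n$. To our knowledge, both theorems are new even for nonexpansive mappings in Hilbert space.

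For a unitary operator, such statements follow from the spectral theorem and classical equidistribution results. In the nonlinear case we apply exponential sum estimates to the functionals $J(T^sx-y)$. The base point $y$ is an approximately periodic point, chosen by a penalized form of the minimization method of [15].

**From now on, $E$ is uniformly smooth and uniformly curved, $T:D\to D$ is asymptotically nonexpansive with $F(T)\neq\emptyset$, and $u\in D$.** The powers of $T$ then have a common Lipschitz constant and are uniformly bounded on bounded sets. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

We begin with the lemmas. The first collects four published estimates.

**Lemma 4.** (a) ([11]) *Suppose that $a_n\ge0$, $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)+\beta_n$, where $\beta_n\geq0$ is summable. Then $a_n\to0$.*

(b) (Weyl; see [8, Proposition 4.3]) *For each $\varepsilon>0$ there is an integer $C$ with the following property. If $|\sum_{0\le i<L}e(a_1i+a_2i^2)|\ge\varepsilon L$, then some integer $r\in[1,C]$ satisfies $|ra_1|_{\mathbb T}\le C/L$ and $|ra_2|_{\mathbb T}\le C/L^2$.*

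(c) (Large sieve; see [12]) *If the numbers $\lambda_l$ are $1/H$-separated modulo $1$ and $I$ consists of $H$ consecutive integers, then*
$$\sum_{s\in I}\Big|\sum_lc_le(\lambda_ls)\Big|^2\le2H\sum_l|c_l|^2.$$

(d) ([13, Chapter 7]) *For even $h\geq 2$, the number of primes $n\le X$ such that $n+h$ is prime is at most $CX(\log X)^{-2}\sum_{d\mid h}d^{-1}$, with an absolute constant $C$.*

**Lemma 5.** *There is a sunny nonexpansive retraction $Q$ of $D$ onto $F(T)$. If $\psi:D\to\mathbb R$ is continuous and convex and*

$$\limsup_j\psi(T^jx)\le\psi(x),\qquad x\in D,\tag{4}$$

*then*

$$\psi(Qx)\le\psi(Qx+s(x-Qx)),\qquad x\in D,\quad 0\le s\le1.\tag{5}$$

*In particular, every bounded sequence $\{y_k\}\subset D$ with $y_k-Ty_k\to0$ satisfies*

$$\limsup_k\langle u-Qu,J(y_k-Qu)\rangle\le0.\tag{6}$$

*Proof.* Let $\mathrm{LIM}$ be a Banach limit and define $Bx=\mathrm{LIM}_jT^jx$ in the weak sense. This point lies in the closed convex hull of every tail of the orbit. Hence $B$ maps $D$ into $D$, and (4) implies $\psi(Bx)\le\psi(x)$. Moreover, $B$ is nonexpansive and $F(T)\subset F(B)$.

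Conversely, let $Bx=x$. Put $v_j=T^jx-x$, $r=\limsup\|v_j\|$ and $a=\mathrm{LIM}\|v_j\|$. Since
$$\|v_m\|\le\mathrm{LIM}_j\|T^mx-T^{m+j}x\|\le k_ma,$$
we have $r\le a$. Let $f_j$ be a unit functional norming $v_j$. We have $\mathrm{LIM}\,v_j=0$ weakly and $\limsup_i\|v_i-v_j\|\le k_jr$. Therefore
$$2a=\mathrm{LIM}_j\mathrm{LIM}_i\langle v_j-v_i,f_j-f_i\rangle\le r\,\mathrm{LIM}_j\mathrm{LIM}_i\|f_j-f_i\|.$$
In $E^*$, unit vectors at distance close to $2$ are nearly opposite. So there is $\theta<2$ such that the three mutual distances of any three unit vectors have mean at most $\theta$. Applying three iterated Banach limits to $f_j,f_i,f_l$, we obtain $2a\le\theta r\le\theta a$. Thus $r=0$, and $Tx=x$ by continuity.

Hence $F(B)=F(T)$, and Proposition 3(b) gives $Q$. Let $w_t=tx+(1-t)Bw_t$. Since $\psi(Bw_t)\le\psi(w_t)$, convexity shows that $\psi$ is nondecreasing along the segment from $w_t$ to $x$. Letting $t\to0$ gives (5).

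For (6), pass to a subsequence which realizes the upper limit. Take $\psi(x)=\lim_{\mathcal U}\frac12\|y_k-x\|^2$ and differentiate (5), with $x=u$, at $s=0$. $\square$

We write $Q_q$ for the retraction onto $F(T^q)$ obtained by applying Lemma 5 to $T^q$.

**Lemma 6.** *Let $\psi_k(x)=\int\frac12\|\zeta-x\|^2\,dm_k(\zeta)$, where the $m_k$ are finitely supported positive measures with the same nonzero mass, carried by a common bounded set. Let $I_k\subset\mathbb N$ be nonempty finite sets with $\min I_k\to\infty$. Suppose that*
$$\psi_k(T^{s_k}v_k)\le\psi_k(v_k)+o(1)$$
*whenever $s_k\in I_k$ and $\{v_k\}\subset D$ is bounded. Then, along a subsequence, there is a bounded sequence $\{y_k\}\subset D$ with*
$$\psi_k(y_k)-\inf_D\psi_k\to0,\qquad\max_{s\in I_k}\|T^sy_k-y_k\|\to0.$$

*Proof.* On the ultrapower $D_{\mathcal U}$, the function $(v_k)\mapsto\lim_{\mathcal U}\psi_k(v_k)$ is continuous, convex and coercive. Its minimum is $\lim_{\mathcal U}\inf_D\psi_k$, because the minimizers of the $\psi_k$ are uniformly bounded.

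The mappings $(v_k)\mapsto(T^{s_k}v_k)$, with $s_k\in I_k$, are nonexpansive and commute. They preserve the set of minimizers, so by Proposition 3(c) they have a common fixed point $(y_k)$ in that set. Now choose $s_k$ to maximize $\|T^sy_k-y_k\|$ and pass to a subsequence. $\square$

We need some notation. For $M>0$ and $\Lambda\ge1$, put
$$V(\zeta,p;y)=\tfrac12\|\zeta-y\|^2+\tfrac\Lambda2\|p-y\|^2.$$
By uniform smoothness, there is a function $\rho$, depending only on $E,M,\Lambda$, with $\rho(\alpha)/\alpha\to0$ as $\alpha\to0$, such that

$$0\le V(\zeta,p;y+v)-V(\zeta,p;y)+\langle v,J(\zeta-y)+\Lambda J(p-y)\rangle\le\rho(\alpha)\tag{7}$$

whenever $\|\zeta-y\|,\|p-y\|\le3M$ and $\|v\|\le3M\alpha$. We also have

$$\langle u-y,J(p-y)\rangle=\|p-y\|^2-\langle u-p,J(y-p)\rangle\ge-\langle u-p,J(y-p)\rangle.\tag{8}$$

Define
$$\omega(\Lambda)=\sup\big\{|\langle a-v,J(b-v)\rangle-\langle a,Jb\rangle|:\ \|a\|,\|b\|\le2M,\ \|v\|\le2M/\sqrt\Lambda\big\},$$
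$$\Phi(\delta)=\inf_{\Lambda\ge1}\big(\Lambda\delta+\omega(\Lambda)\big),\qquad\delta\ge0.$$
Then $\omega(\Lambda)\to0$ as $\Lambda\to\infty$, and so $\Phi(\delta)\to0$ as $\delta\to0$.

On $F(T^q)$ we have $T=T^{1+jq}$ for every $j$. Thus $T$ is nonexpansive there, and its $q$th power is the identity. It follows that $T$ is an isometric bijection of each $F(T^q)$, and of $P$. For $p,y\in P$, set

$$y^{(n)}=T^{\binom n2}y,\qquad G(p,y)=\lim_{L\to\infty}\frac1L\sum_{n=0}^{L-1}\langle u-p^{(n)},J(y^{(n)}-p^{(n)})\rangle.\tag{9}$$

Note that $y^{(n+1)}=T^ny^{(n)}$. If $y\in F(T^q)$, then $\{y^{(n)}\}$ has period $2q$. For general $y\in P$, it is a uniform limit of periodic sequences. Hence $G$ is well defined and uniformly continuous on bounded sets. Finally, put
$$\tau(n,j)=\binom{n+j}2-\binom n2=jn+\binom j2.$$

The next two lemmas concern (2). They transfer an inequality from periodic points to approximately periodic points, and then to arbitrary approximate solutions of $x_{n+1}=T^nx_n$. In both we assume:

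**(H)** *The point $p$ is periodic, $\delta\ge0$, $\|u-p^{(n)}\|\le M$ for all $n$, and $G(p,y)\le\delta$ for all periodic $y$ with $\|y-p\|\le M$.*

**Lemma 7.** *Assume* (H), *and let $T^qp=p$. Suppose that $n_k\to\infty$, $y_k\in D$, $\limsup\|y_k-p^{(n_k)}\|\le M$ and*

$$T^qy_k-y_k\to0,\qquad T^{qn_k}y_k-y_k\to0.\tag{10}$$

*Then*
$$\limsup_k\frac1{2q}\sum_{j=1}^{2q}\big\langle u-p^{(n_k+j)},J\big(T^{\tau(n_k,j)}y_k-p^{(n_k+j)}\big)\big\rangle\le\Phi(\delta).$$

*Proof.* Pass to a subsequence which realizes the upper limit and on which $n_k$ is constant modulo $2q$. Then $p_j=p^{(n_k+j)}$ does not depend on $k$. Fix $\Lambda\ge1$ and put
$$y_{k,j}=T^{\tau(n_k,j)}y_k,\qquad\psi_j(x)=\lim_{\mathcal U}V(y_{k,j},p_j;x),\qquad0\le j\le2q.$$
Each $\psi_j$ satisfies (4) for $T^q$. By (5) with $s=1$, its minimum over $D$ is attained in $F(T^q)$.

For $z\in F(T^q)$, the point $z_j=T^{\tau(n_k,j)}z$ does not depend on $k$. Applying $T^{n_k+j}$ gives $\psi_{j+1}(z_{j+1})\le\psi_j(z_j)$. Since $\tau(n_k,2q)=2qn_k+q(2q-1)$, condition (10) gives $\psi_{2q}=\psi_0$, and also $z_{2q}=z$. Therefore $\psi_j(z_j)=\psi_0(z)$ for all $j$.

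Choose $z\in F(T^q)$ minimizing $\psi_0$. As $T$ permutes $F(T^q)$, the point $z_j$ minimizes $\psi_j$ over $F(T^q)$, and hence over $D$. From $\psi_j(z_j)\le\psi_0(p_0)\le M^2/2$ we get $\|z_j-p_j\|\le M/\sqrt\Lambda$. Differentiating $\psi_j$ at $z_j$ in the direction $u-z_j$ and using (8), we obtain
$$\lim_{\mathcal U}\langle u-z_j,J(y_{k,j}-z_j)\rangle\le\Lambda\langle u-p_j,J(z_j-p_j)\rangle.$$
The mean of the right side over $1\le j\le2q$ is $\Lambda G(p,z')$, where $z'=T^{-\binom{n_k}2}z$. Since $\|z'-p\|\le M$, this is at most $\Lambda\delta$. Replacing $z_j$ by $p_j$ on the left changes it by at most $\omega(\Lambda)$. Taking the infimum over $\Lambda$ proves the lemma. $\square$

For a bounded real sequence $\{b_n\}$, put
$$c_L=\limsup_n\frac1L\sum_{j=0}^{L-1}b_{n+j}.$$
The numbers $Lc_L$ are subadditive, so $\lim c_L=\inf c_L$. We call this value the *upper mean* of $\{b_n\}$.

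**Lemma 8.** *Assume* (H). *Let $\{x_n\}\subset D$ satisfy $\|x_n-p^{(n)}\|\le M$ and $x_{n+1}-T^nx_n\to0$. Then the upper mean $c$ of*
$$b_n=\langle u-p^{(n)},J(x_n-p^{(n)})\rangle$$
*is at most $\Phi(\Phi(\delta))$.*

*Proof.* Suppose not. Fix $\Lambda\geq1$ with $g=c-\omega(\Lambda)-\Lambda\Phi(\delta)>0$. Then fix $\varepsilon,\alpha\in(0,1)$ with
$$72M^2\Delta(\varepsilon)\le g/4,\qquad2\rho(\alpha)\le\alpha g/4.$$
We say that a sequence of pairs $(n_k,y_k)\in\mathbb N\times D$ with $n_k\to\infty$ has *level* $\mathcal E$ if (10) holds for some $q$ with $T^qp=p$, if
$$\limsup_kV(x_{n_k},p^{(n_k)};y_k)\le\mathcal E,$$
and if

$$\liminf_k\frac1\ell\sum_{j=0}^{\ell-1}b_{n_k+j}\ge c\qquad\text{for every }\ell\ge1.\tag{11}$$

For each $k$ there is $n_k\ge k$ such that all the averages of length at most $k$ starting at $n_k$ are at least $c-1/k$. Otherwise, concatenating intervals with smaller averages would give $c\le c-1/k$. Taking $y_k=p^{(n_k)}$, we obtain a sequence of level $M^2/2$.

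We show that a sequence of level $\mathcal E\le M^2/2$ produces one of level $\mathcal E-\alpha g/2$. The integer $q$ may change, but the decrement does not. Since $V\ge0$, finitely many repetitions give a contradiction. We write $n=n_k$ and $y=y_k$, and $o(1)$ refers to $k\to\infty$. Observe that
$$\|y-p^{(n)}\|\le M/\sqrt\Lambda+o(1),\qquad\|x_n-y\|\le M+o(1).$$

*Step 1: a window and a new starting index.* Let $L=L_k$ tend to infinity so slowly that $L^3/n\to0$ and, uniformly in the indicated ranges,

$$x_{n+j}=T^{\tau(n,j)}x_n+o(1),\qquad0\le j\le30qL,\tag{12}$$

$$T^{q(an+b)}y=y+o(1),\qquad0\le a,b\le3L^3,\tag{13}$$

$$c-o(1)\le\frac1\ell\sum_{j=0}^{\ell-1}b_{n+j}\le c_\ell+o(1),\qquad1\le\ell\le30qL.\tag{14}$$

This is possible because each assertion holds for fixed $L$.

Put $S(\ell)=\sum_{0\le j<\ell}b_{n+j}$. By (14), there are positive $\eta_k\to0$ with $|S(\ell)-c\ell|\le\eta_kL$ for $10qL\le\ell\le30qL$. Let $j'$ minimize $S(\ell)-(c-\eta_k)\ell$ on this range. Comparison with $\ell=10qL$ shows that $j'<20qL$. Hence $S(j'+\ell)-S(j')\ge(c-\eta_k)\ell$ for $\ell\le10qL$. Thus the indices $n'=n+j'$ satisfy (11).

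*Step 2: a direction of descent.* For $1\le j\le2q$, put $\bar y_j=T^{\tau(n,j)}y$ and consider
$$\frac1L\sum_{i=0}^{L-1}\big\langle u-\bar y_j,\ J(x_{n+j+2qi}-\bar y_j)+\Lambda J(p^{(n+j)}-\bar y_j)\big\rangle.$$
By (14), the definition of $\omega$, (8) and Lemma 7, the mean of these $2q$ numbers is at least $g-o(1)$. Passing to a subsequence, we fix one $j$ for which the number is at least $g-o(1)$. Write $\bar y=\bar y_j$ and $\bar p=p^{(n+j)}$.

For a pair $\sigma=(a,b)$ of nonnegative integers, put
$$U^\sigma=T^{q(an+b)},\qquad\xi(\sigma)=U^\sigma T^{\tau(n,j)}x_n,\qquad f(\sigma)=J(\xi(\sigma)-\bar y).$$
Each $U^\sigma$ fixes $\bar p$. Its Lipschitz constant is $1+o(1)$ when $a\ge1$, and $U^\sigma\bar y=\bar y+o(1)$ in the range of (13).

Let $\mu$ be the uniform probability measure on the points
$$\gamma_i=\big(2i,\ 2qi^2+(2j-1)i\big),\qquad0\le i<L.$$
By (12), $\xi(\gamma_i)=x_{n+j+2qi}+o(1)$. Hence (7) shows that $y^\alpha=\bar y+\alpha(u-\bar y)\in D$ satisfies

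$$\int V(\xi(\gamma),\bar p;y^\alpha)\,d\mu(\gamma)\le\mathcal E-\alpha g+\rho(\alpha)+o(1).\tag{15}$$

*Step 3: spreading the measure.* The Fourier transform $\hat\mu(\theta_1,\theta_2)$ is the Weyl mean with coefficients $a_1=2\theta_1+(2j-1)\theta_2$ and $a_2=2q\theta_2$. Take $C$ from Lemma 4(b) and put $r=4q\,C!$. Then
$$|\hat\mu(\theta_1,\theta_2)|\ge\varepsilon\quad\Longrightarrow\quad|r\theta_1|_{\mathbb T}=O(L^{-1}),\quad|r\theta_2|_{\mathbb T}=O(L^{-2}),$$
with constants depending only on $q$ and $\varepsilon$.

Let $\nu$ be the uniform probability measure on the points $(ra,rb)$, where $a,b$ are integers with $1\le a\le L^{1/2}$ and $1\le b\le L^{3/2}$. Wherever $|\hat\mu|\ge\varepsilon$, we have $|1-\hat\nu|=O(L^{-1/2})$. So $|\hat\mu(1-\hat\nu)|\le2\varepsilon$ everywhere, for large $k$.

Consider the integer boxes $\Sigma=[1,3L]\times[1,L^3]$ and $\Sigma'=[1,6L]\times[1,2L^3]$ with their uniform probability measures. For large $k$, both $\mu$ and $\mu*\nu$ are carried by $[0,3L]\times[0,L^3]$. Thus
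$$\mathcal R\varphi(\sigma)=\int\varphi(\sigma+\gamma)\,d(\mu-\mu*\nu)(\gamma)$$
takes functions on $\Sigma'$ to functions on $\Sigma$. Its norms in $L^1$, $L^\infty$ and $L^2$ are at most $8$, $2$ and $4\varepsilon$, respectively. Applying (1) to $\mathcal R/8$, we find $\sigma\in\Sigma$ with

$$\|\mathcal Rf(\sigma)\|\le24M\Delta(\varepsilon).\tag{16}$$

For this $\sigma$, define
$$\chi_k(x)=\int V(\xi(\sigma+\gamma),\bar p;x)\,d\mu(\gamma),\qquad\psi_k(x)=\int V(\xi(\sigma+\gamma),\bar p;x)\,d(\mu*\nu)(\gamma).$$
Applying the mappings $U^h$, for $h$ in the support of $\nu$, gives $\psi_k(\bar y)\le\chi_k(\bar y)+o(1)$.

Put $v=U^\sigma y^\alpha-\bar y$, so that $\|v\|\le3M\alpha$ for large $k$. The upper estimate in (7) for $\psi_k$ and the lower estimate for $\chi_k$ yield
$$\psi_k(\bar y+v)\le\chi_k(\bar y+v)+\langle v,\mathcal Rf(\sigma)\rangle+\rho(\alpha)+o(1).$$
Applying $U^\sigma$ shows that $\chi_k(\bar y+v)$ is bounded by the right side of (15). By (16) and the choice of $\varepsilon$ and $\alpha$,

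$$\inf_D\psi_k\le\mathcal E-\alpha g/2+o(1).\tag{17}$$

*Step 4: the new base point.* Let $h$ be $r(1,j')$ or $r(1,j'+1)$, so that $U^h$ is $T^{qrn'}$ or $T^{qr(n'+1)}$. Translation by $h$ changes $\nu$ by $O(L^{-1/2})$ in total variation. Hence $\psi_k(U^hx)\le\psi_k(x)+o(1)$, uniformly on bounded subsets of $D$.

By Lemma 6 and (17), along a subsequence there are bounded points $y''\in D$ with
$$\psi_k(y'')\le\mathcal E-\alpha g/2+o(1),\qquad T^{qrn'}y''-y''\to0,\qquad T^{qr(n'+1)}y''-y''\to0.$$
The last two relations imply $T^{qr}y''-y''\to0$. Since $\psi_k$ is an average, some $(a,b)\in\Sigma'$ satisfies $V(\xi(a,b),\bar p;y'')\le\psi_k(y'')$. Put
$$m=\tau(n,j')-\tau(n,j)-q(an+b).$$
We have $j'\ge10qL$, $a\le6L$ and $b\le2L^3=o(n)$, so $m\ge n$ for large $k$. By (12), $T^m\xi(a,b)=x_{n'}+o(1)$, and also $T^m\bar p=p^{(n')}$. Therefore $y'=T^my''$ satisfies
$$V(x_{n'},p^{(n')};y')\le\mathcal E-\alpha g/2+o(1).$$
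Since the powers of $T$ commute, $(n',y')$ satisfies (10) with $qr$ in place of $q$. By Step 1, it has level $\mathcal E-\alpha g/2$. $\square$

The last two lemmas concern (3). For an integer $R\ge4$, let $A_R$ be the set of positive integers with no prime factor at most $R$. Its density $\delta_R$ is the product of $1-1/\ell$ over the primes $\ell\le R$. By Mertens' theorem, $R\delta_R\to\infty$. Below, $A$ is either $A_R$ or the set of primes, and $A(N)=A\cap(N,2N]$.

**Lemma 9.** *There are numbers $\varepsilon_R\to0$ with the following property. For each $R$, all sufficiently large $N$ and every real $\theta$, the set*
$$Z=\{n\in A(N):\ |n\theta-a|\le R^{-3}\text{ for some integer }a\text{ not divisible by }n\}$$
*has at most $\varepsilon_R|A(N)|$ elements.*

*Proof.* Let $N\ge R$, so that $A(N)\subset A_R$, and assume $Z\ne\emptyset$. The positive differences of elements of $Z$ lie in
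$$W=\{1\le h\le N:\ |h\theta|_{\mathbb T}\le2R^{-3}\}.$$
We claim that $|W|\le40N/R$. This is clear if all gaps in $W$ exceed $R$. Otherwise $\theta=b/r+\beta$, where $b,r$ are coprime, $1\le r\le R$ and $\gamma=r|\beta|\le4R^{-3}$.

Suppose that $|\beta|<1/(4RN)$. For $n\in Z$ and the corresponding $a$, we get
$$|nb/r-a|<1/(2R)+R^{-3}<1/r.$$
Thus $nb=ar$ and $r\mid n$. Since $n\in A_R$, this forces $r=1$ and $n\mid a$, a contradiction.

Hence $\gamma\ge1/(4RN)$. Every $h\in W$ satisfies $|h\gamma|_{\mathbb T}\le2R^{-2}$, and so
$$|W|\le(N\gamma+2)(4R^{-2}\gamma^{-1}+1)\le40N/R.$$
This proves the claim.

If $A=A_R$, then $|Z|\le|W|+1\le41N/R$, while $|A(N)|\sim\delta_RN$.

If $A$ is the set of primes, we use
$$\sum_{h\le N}\Big(\sum_{d\mid h}d^{-1}\Big)^2\le N\sum_{d,d'\geq1}(dd')^{-3/2}=O(N).$$
Lemma 4(d) and the Cauchy–Schwarz inequality give
$$\binom{|Z|}2=O\big(N(\log N)^{-2}(N|W|)^{1/2}\big).$$
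Thus $|Z|\le1+O(R^{-1/4}N/\log N)$ with an absolute constant, while $|A(N)|\sim N/\log N$. $\square$

**Lemma 10.** *Given $c,M,\delta>0$, there is $R\geq4$, depending only on these numbers and on $E$, with the following property. Let $p=Qu$ and $\|u-p\|\le M$. Let $\{z_n\}\subset D$ satisfy $\limsup\|z_n-p\|\le M$ and $T^nz_n-z_n\to0$. Then, for either choice of $A$ and all large $N$,*
$$|\{n\in A(N):\ \langle u-p,J(z_n-p)\rangle\ge c\}|\le\delta|A(N)|.$$

*Proof.* Choose $R$ so large that $\varepsilon=(\varepsilon_R/\delta)^{1/2}$ satisfies $27M^2\Delta(\varepsilon)<c$. Suppose that the set $B$ on the left has more than $\delta|A(N)|$ elements for a sequence $N=N_k\to\infty$.

Put $H=2R^3N$ and $I=\{N+1,\dots,N+H\}$. On
$$\Omega=\{(n,r):n\in B,\ r\in\mathbb Z/n\mathbb Z\},$$
give $(n,r)$ the mass $1/(n|B|)$. Define $\zeta(n,r)=T^rz_n$ for $0\le r<n$. Since $H/N$ is fixed,

$$T^s\zeta(n,r)=\zeta(n,r+s)+o(1)\quad\text{uniformly for }(n,r)\in\Omega,\ s\in I.\tag{18}$$

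For a function $\varphi$ on $\Omega$ and $s\in I$, put
$$\mathcal R\varphi(s)=\frac1{|B|}\sum_{n\in B}\varphi(n,s)-\int_\Omega\varphi.$$
With the uniform probability measure on $I$, this operator has norm at most $3$ in $L^1$ and in $L^\infty$. Expanding each $\varphi(n,\cdot)$ in its Fourier series, we have
$$\mathcal R\varphi(s)=\frac1{|B|}\sum_{n\in B}\sum_{a=1}^{n-1}c_{n,a}e(as/n),\qquad\sum|c_{n,a}|^2\le|B|\,\|\varphi\|_2^2.$$
Divide $[0,1)$ into $H$ equal intervals. By Lemma 9, each contains at most $m=\lfloor\varepsilon^2|B|\rfloor$ of the frequencies $a/n$, counted with multiplicity. Treating even and odd intervals separately, we split the frequencies into $2m$ families, each $1/H$-separated modulo $1$. Lemma 4(c) and the Cauchy–Schwarz inequality give $\|\mathcal R\varphi\|_2\le2\varepsilon\|\varphi\|_2$. Thus (1) applies to $\mathcal R/3$.

Fix $\Lambda\ge1$ and put $\psi_k(x)=\int_\Omega V(\zeta,p;x)$. By (18) and Lemma 6, along a subsequence there are bounded $y=y_k\in D$ with
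$$\psi_k(y)\le\inf_D\psi_k+o(1),\qquad\max_{s\in I}\|T^sy-y\|\to0.$$
As $I$ contains consecutive integers, $Ty-y\to0$. As $I$ contains all residues modulo each $n\in B$, (18) gives, uniformly on $\Omega$,
$$\|\zeta(n,r)-y\|=\|z_n-y\|+o(1),\qquad\|\zeta(n,r)-p\|=\|z_n-p\|+o(1).$$
In particular $\psi_k(p)\le M^2/2+o(1)$, and hence $\|y-p\|\le M/\sqrt\Lambda+o(1)$. By (6) and (8), for $n\in B$,
$$\langle u-y,J(z_n-y)+\Lambda J(p-y)\rangle\ge c-\omega(\Lambda)-o(1).$$

Let $\alpha\in(0,1)$ and $y^\alpha=y+\alpha(u-y)$. Using (7) and then applying $T^s$, we obtain, for every $s\in I$,

$$\frac1{|B|}\sum_{n\in B}V(\zeta(n,s),p;T^sy^\alpha)\le\psi_k(y)-\alpha(c-\omega(\Lambda))+\rho(\alpha)+o(1).\tag{19}$$

Put $f=J(\zeta-y)$. By (1), some $s\in I$ satisfies $\|\mathcal Rf(s)\|\le9M\Delta(\varepsilon)$. Also $\|T^sy^\alpha-y\|\le3M\alpha$ for large $k$. Expand both $\psi_k(T^sy^\alpha)$ and the left side of (19) at $y$ by means of (7). This gives
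$$\psi_k(T^sy^\alpha)\le\psi_k(y)-\alpha(c-\omega(\Lambda))+27M^2\alpha\Delta(\varepsilon)+2\rho(\alpha)+o(1).$$
Since $y$ is almost a minimizer,
$$c-\omega(\Lambda)\le27M^2\Delta(\varepsilon)+2\rho(\alpha)/\alpha.$$
Letting $\alpha\to0$ and then $\Lambda\to\infty$ contradicts the choice of $R$. $\square$

We can now prove the main results.

**Theorem 11.** *Let $E$ be uniformly smooth and uniformly curved, let $D\subset E$ be closed and convex, and let $T:D\to D$ be asymptotically nonexpansive with $F(T)\ne\emptyset$. Let $\{x_n\}$ be defined by* (2), *where* (C1) *and* (C2) *hold.*

(a) *If $T$ has no odd periods, then $x_n\to Qu$ strongly for all $u,x_0\in D$.*

(b) *If $E$ is also strictly convex, then for every $u\in D$ there is $w\in P$, independent of $x_0$ and $\{\alpha_n\}$, such that*
$$\|x_n-T^{n(n-1)/2}w\|\to0.$$

(c) *If $E$ is also strictly convex, then $\{x_n\}$ converges strongly for every $u\in D$ if and only if $T$ has no odd periods.*

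*Proof.* We first show that, for $w\in P$,

$$G(w,y)\le0\ \text{ for all }y\in P\quad\Longrightarrow\quad\|x_n-w^{(n)}\|\to0.\tag{20}$$

Let $p_0\in F(T)$. For large $n$ we have $(1-\alpha_n)k_n\le1-\alpha_n/2+\beta_n$. Hence $\max\{\|x_n-p_0\|,2\|u-p_0\|\}$ grows at step $n$ by a factor of at most $1+\beta_n$. So $\{x_n\}$ is bounded, and $x_{n+1}-T^nx_n\to0$.

Choose $M$ with $\|u-w^{(n)}\|,\|x_n-w^{(n)}\|\le M-1$ for all $n$. For any $\delta>0$, every periodic point $p$ sufficiently close to $w$ satisfies (H). Apply Lemma 8, and let $p\to w$ and $\delta\to0$. It follows that
$$b_n=\langle u-w^{(n)},J(x_n-w^{(n)})\rangle$$
has upper mean at most $0$.

Put $a_n=\|x_n-w^{(n)}\|^2$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ gives
$$a_{n+1}\le(1-\alpha_n)a_n+2\alpha_nb_{n+1}+O(k_n-1).$$
Given $\eta>0$, choose $L$ such that $\bar b_n=\frac1L\sum_{0\le j<L}b_{n+j}\le\eta$ for large $n$. The bounded sequence
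$$d_n=\frac1L\sum_{0\le i<j<L}b_{n+i}$$
satisfies $b_n=\bar b_n+d_n-d_{n+1}$. Hence $a_n'=a_n+2\alpha_nd_{n+1}-2\eta$ satisfies, for large $n$,
$$a'_{n+1}\le(1-\alpha_n)a'_n+O\big(\alpha_n^2+|\alpha_{n+1}-\alpha_n|+k_n-1\big).$$
Lemma 4(a), applied to $\max\{a_n',0\}$, gives $\limsup a_n\le2\eta$. This proves (20).

(a) Let $y\in F(T^q)$, where $q=2^sm$ with $m$ odd. The congruence $\binom n2\equiv\binom{n'}2\pmod{2^s}$ holds exactly when $n'\equiv n$ or $n'\equiv1-n\pmod{2^{s+1}}$. So $\binom n2$ takes every value modulo $2^s$ twice as $n$ runs through the residues modulo $2^{s+1}$. Its value modulo $m$ depends only on $n$ modulo $m$. By the Chinese remainder theorem, $T^m$ permutes the points $y^{(0)},\dots,y^{(2q-1)}$, counted with multiplicity.

Thus $\psi(x)=\sum_{n=0}^{2q-1}\frac12\|y^{(n)}-x\|^2$ satisfies (4) for $T^m$. Since $F(T^m)=F(T)$, we have $Q_m=Q$. Differentiating (5) gives $G(Qu,y)\le0$. By continuity this holds for all $y\in P$, and (20) applies with $w=Qu$.

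(b) In a strictly convex space, a nonexpansive retract of $D$ is convex. So each $F(T^q)$ is convex, and hence so is $P$. The isometry $T$ is affine on $P$, again by strict convexity. The weak limit $\Pi x=\lim_{\mathcal U}Q_{k!}x$ defines a nonexpansive retraction of $D$ onto $P$.

Let $\mathcal X$ be the completion of the space of periodic sequences $X=(X_n)$ in $E$ under the norm given by
$$\|X\|^2=\lim_L\frac1L\sum_{n=0}^{L-1}\|X_n\|^2.$$
Any two periodic sequences lie in a subspace isometric to a subspace of $\ell^2(E)$, so $\mathcal X$ is uniformly smooth. Its duality mapping acts termwise on uniform limits of periodic sequences.

Let $\mathcal D$ be the closure of the set of periodic sequences with values in $D$. Its subset $\mathcal P=\{(y^{(n)})_n:y\in P\}$ is isometric to $P$, and so is closed. For a periodic sequence $X$ with values in $D$, put
$$y_X=\lim_L\frac1L\sum_{n=0}^{L-1}T^{-\binom n2}\Pi X_n\in P.$$
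The limit exists because the sequence being averaged is a uniform limit of periodic sequences. Since $\|y_X-y_{X'}\|\le\|X-X'\|$, the mapping $X\mapsto(y_X^{(n)})_n$ extends to a nonexpansive retraction of $\mathcal D$ onto $\mathcal P$.

Apply Proposition 3(b) to this retraction, with the constant sequence $u$ as anchor. We obtain $w\in P$ with $G(w,y)\le0$ for all $y\in P$, and (20) applies.

(c) Sufficiency is (a). For necessity, let $u\in F(T^m)$ with $m$ odd, and put
$$w=\frac1m\sum_{n=0}^{m-1}T^{-\binom n2}u.$$
Since $T$ is an affine isometry of $P$, differentiating squared distances along segments gives
$$\langle u-w^{(n)},J(y^{(n)}-w^{(n)})\rangle=\big\langle T^{-\binom n2}u-w,J(y-w)\big\rangle,\qquad y\in P.$$
Hence $G(w,y)=0$, and $x_n-w^{(n)}\to0$ by (20). If $\{x_n\}$ converges, the periodic sequence $\{w^{(n)}\}$ is constant, and so $Tw=w$.

On $\mathbb Z/m\mathbb Z$, the function $i\mapsto T^iw$ is the convolution of $i\mapsto T^iu$ with the distribution of $\binom n2$. No Fourier coefficient of this distribution vanishes, because for odd $m$
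$$\Big|\sum_{n=0}^{m-1}e\Big(\frac am\binom n2\Big)\Big|^2=m\gcd(a,m).$$
Since $i\mapsto T^iw$ is constant, so is $i\mapsto T^iu$. Thus $u\in F(T)$. $\square$

**Theorem 12.** *Let $E$ be uniformly smooth and uniformly curved, let $D\subset E$ be closed and convex, and let $T:D\to D$ be asymptotically nonexpansive with $F(T)\ne\emptyset$. Let $u\in D$, and let $\{z_n\}$ be defined by* (3), *where* (C3) *holds.*

(a) *There is a set of primes, of relative density one in the primes, along which $z_n\to Qu$ strongly.*

(b) *There is a set of integers of density one along which $\|z_n-Q_nu\|\to0$, where $Q_n$ is the sunny nonexpansive retraction onto $F(T^n)$.*

*Proof.* For $p\in F(T^n)$, equation (3) gives
$$\big(1-(1-t_n)k_n\big)\|z_n-p\|^2\le t_n\langle u-p,J(z_n-p)\rangle.$$
By (C3), for large $n$,

$$\tfrac12\|z_n-p\|^2\le\langle u-p,J(z_n-p)\rangle,\qquad p\in F(T^n).\tag{21}$$

In particular $\|z_n-p\|\le2\|u-p\|$. So $\{z_n\}$ is bounded and $T^nz_n-z_n\to0$. By Proposition 3(b), inequality (21) also holds with $Q_nu$ in place of $z_n$.

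Fix $p_0\in F(T)$ and $M>4\|u-p_0\|$. Then $\|u-Q_du\|\le M/2$ for every $d$. Given $c,\delta>0$, take $R$ from Lemma 10. Summing over dyadic intervals shows that the exceptional integers in that lemma have upper density at most $2\delta$ relative to $A$.

(a) Let $A$ be the set of primes. By (21), the primes $n$ with $\|z_n-Qu\|^2\ge2c$ have relative upper density at most $2\delta$. Since $\delta$ is arbitrary, their relative density is zero. A diagonal argument with $c\to0$ proves (a).

(b) Let $d$ be a positive integer with no prime factor greater than $R$. Apply Lemma 10 to $T^d$, with $p=Q_du$ and $A=A_R$, for each of the sequences $\{z_{dn}\}_n$ and $\{Q_{dn}u\}_n$. The same $R$ serves for every $d$. By (21),
$$\|z_{dn}-Q_{dn}u\|\le2\sqrt{2c}$$
for all $n\in A_R$ outside a set of relative upper density at most $4\delta$.

The sets $dA_R$ partition the positive integers, and their densities $\delta_R/d$ have sum $1$. So finitely many of them cover all but a set of arbitrarily small density. It follows that
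$$\{n:\|z_n-Q_nu\|>2\sqrt{2c}\}$$
has upper density at most $4\delta$. This set does not depend on $\delta$, so its density is zero. A diagonal argument finishes the proof. $\square$

**Corollary 13.** *Let $E$, $D$ and $T$ be as in Theorem 12, and assume* (C1)–(C3). *Suppose that every periodic point of $T$ is fixed. This is the case, in particular, if $T^{n+1}x-T^nx\to0$ weakly for each $x\in D$. Then $x_n\to Qu$ strongly, and $z_n\to Qu$ strongly along a set of density one.*

*Proof.* If $x$ is periodic, then $\{T^{n+1}x-T^nx\}$ is a periodic sequence, so it is weakly null only when $Tx=x$. If every periodic point is fixed, then $T$ has no odd periods and $Q_n=Q$ for all $n$. Now apply Theorems 11(a) and 12(b). $\square$

**Remark 14.** For no choice of $\{t_n\}$ can the exceptional sets in Theorem 12 be removed. By Baire's theorem, there is an irrational $\theta$ with $|n\theta|_{\mathbb T}<t_n/n$ for infinitely many primes $n$. Let $T$ be multiplication by $e(\theta)$ in the plane, and let $u\ne0$. Then $Q_nu=0$ for all $n\geq1$, but
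$$z_n=\frac{t_nu}{1-(1-t_n)e(n\theta)}\to u$$
along those primes. Thus the hypothesis in [2, Theorem 6] that the whole sequence (3) converges can fail for a mapping for which (2) converges.

**Remark 15.** The requirement on $\alpha_{n+1}-\alpha_n$ in Theorem 11 cannot be omitted. Take $T=-I$ on $\mathbb R$ and $x_0=u=1$. Let $\alpha_n=1/(n+1)$ when $4\mid n$, and $\alpha_n=0$ otherwise. Then (C1) holds and $T$ has no odd periods, but $x_n=(-1)^{n(n-1)/2}$.

**Remark 16.** Uniform curvedness was used only through (1), in Lemmas 8 and 10. We do not know whether Theorems 11 and 12 hold in every uniformly smooth space. For a surjective linear isometry $T$ and $\alpha_n=1/(n+1)$, the sequence (2) is
$$x_n=T^{\binom n2}\,\frac1n\sum_{j=1}^nT^{-\binom j2}u.$$
So an extension of Theorem 11 would contain a mean ergodic theorem along a quadratic sequence for such spaces.
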